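# On the Worst-Case Gap between Flow Proposals and Flow-Reparametrized Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imperfect normalizing flow can supply a Markov chain with independent proposals, or with coordinates in which to run a method such as elliptical slice sampling (ESS). Grenioux et al. (2023) found experimentally that proposals do better on multimodal targets. We determine how large their advantage over ESS can be, counting iterations to a fixed total variation accuracy. We assume a Gaussian base and a positive, lower semicontinuous importance weight that exceeds $N$ with small target probability, so that independent Metropolis–Hastings mixes in $O(N)$ steps. In every dimension, the worst-case mixing time of ESS is then $\Theta(N\sqrt{\log N})$ from a warm start. From a draw of the flow, it is $\Theta(N^2)$ if the weight never exceeds $N$, and $\exp(\Theta(N^2))$ in general. The lower bounds come from smooth one-dimensional examples. The upper bounds need neither convexity nor smoothness. They combine an inequality of Blaschke–Santaló type with a new bound on how fast the shrinkage procedure of ESS can concentrate mass.

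## 1. Introduction

A learned transport map sends a Gaussian only approximately to the distribution of interest, and a Monte Carlo method has to remove the remaining error. In *flow-MCMC*, draws from the flow are proposed to a kernel such as independent Metropolis–Hastings (IMH) (Albergo et al., 2019; Gabrié et al., 2022). In *neutra-MCMC*, the target is pulled back through the map and sampled in the latent space (Parno & Marzouk, 2018; Hoffman et al., 2019), for instance by ESS (Cabezas & Nemeth, 2022).

Grenioux, Oliviero Durmus, Moulines and Gabrié (2023) compared the two families using the same flow. On their multimodal benchmarks, latent Langevin chains rarely changed mode, latent ESS did so more often, and flow-MCMC did best. Their mixing theorem concerns IMH on strongly log-concave targets, so the ranking itself is empirical. This leaves open how far it can be pushed: *if a flow is good enough for IMH to mix in about $N$ steps, how slow can ESS be with that flow?*

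We answer this for a Gaussian base, a positive lower semicontinuous weight, and fixed accuracy. The parameter $N$ is defined in Assumption 2.1. No constant depends on the dimension.

- From a warm start, ESS needs $O(N\sqrt{\log N})$ iterations, whatever the barriers between modes. A mixture of two Gaussians attains this order (Theorem 4.1 and Proposition 3.1).
- From a draw of the flow, and with weights bounded by $N$, the worst case is $\Theta(N^2)$ (Theorem 4.3 and Proposition 3.2).
- If a small target mass $\epsilon$ may carry larger weights, the worst case from that start becomes $\exp(\Theta(N^2))$. The change takes place at $\epsilon=\exp(-\Theta(N^2))$.
- After $k$ iterations from the base distribution, ESS gives any set of base measure $u$ a probability of at most $5^k\sqrt u$, however many shrinkage steps it performs (Theorem 4.2).

## 2. Background

### 2.1 Latent targets

Let $\gamma=\mathcal N(0,I_d)$ and let $T$ be a diffeomorphism of $\mathbb R^d$. Total variation distances are unchanged by $T$, so we work in the latent space. There, a draw from the flow has law $\gamma$ and the target becomes
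$$\nu(\mathrm dx)=w(x)\,\gamma(\mathrm dx),\qquad \gamma(w)=1,$$
where $w(x)$ is the importance weight of the flow at $T(x)$.

Throughout, $w:\mathbb R^d\to(0,\infty)$ is lower semicontinuous. This covers every positive continuous target density with every $C^1$ flow. A law $\mu$ is *$\beta$-warm* if $\mu\le\beta\nu$. The letters $c,C$ denote positive universal constants, and $\varphi$ is the standard normal density on $\mathbb R$.

### 2.2 Two samplers built on one flow

**Independent proposals.** The IMH kernel $Q$ draws $y\sim\gamma$ and moves from $x$ to $y$ with probability $\min(1,w(y)/w(x))$. Its cost is governed by an upper quantile of the weight.

**Assumption 2.1** $(N,\epsilon)$**.** We have $N\ge1$, $0\le\epsilon\le1/4$ and $\nu(w>N)\le\epsilon$.

For each $\epsilon\in(0,1/4]$, every target and flow satisfy this for some $N$. The following standard facts show that $N$ measures the cost of flow-MCMC, up to constant factors in time and accuracy.

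**Proposition 2.2.** *Under Assumption 2.1, for every initial law $\mu$,*
$$\|\mu Q^n-\nu\|_{\rm TV}\le\epsilon+\mu(w>N)+e^{-n/(2N)}.$$
*The middle term is at most $\epsilon$ if $\mu=\gamma$, and at most $\beta\epsilon$ if $\mu$ is $\beta$-warm.*

*Conversely, let $\epsilon\le1/4$ and $m\ge1$. Assumption 2.1 holds with $N=4m$ in each of the following cases:*

1. *some procedure that returns one of $m$ draws from $\gamma$ has total variation error at most $\epsilon/2$;*
2. *$\|\mu Q^m-\nu\|_{\rm TV}\le\epsilon/2$ for every $2$-warm $\mu$.*

The first case includes importance resampling, as well as IMH and its multiple-try versions started from the flow. Appendix A contains the short proof.

**Latent elliptical slice sampling.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *shrinkage sequence with anchor $\alpha\in\mathbb T$* is an infinite sequence $(U_j)_{j\ge1}$ drawn as follows. The bracket $I_j$ is the connected component of $\mathbb T\setminus\{U_1,\dots,U_{j-1}\}$ containing $\alpha$, and $U_j$ is uniform on $I_j$.

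One iteration of ESS (Murray et al., 2010) from $x$ draws, independently, $V\sim\gamma$, a uniform $\zeta\in(0,1)$, and a shrinkage sequence with anchor $0$. It returns the first of the proposals
$$Y_j=x\cos U_j+V\sin U_j$$
that satisfies $w(Y_j)>\zeta w(x)$. We write $P$ for this kernel.

For positive lower semicontinuous $w$, the iteration terminates almost surely, and $P$ is self-adjoint and positive semidefinite on $L^2(\nu)$ (Hasenpflug et al., 2023). If $K(x,\cdot)$ is the law of $Y_1$, then
$$P(x,\mathrm dy)\ge\min\Big(1,\frac{w(y)}{w(x)}\Big)K(x,\mathrm dy).\tag{1}$$

## 3. Synthetic case studies

The examples of this section are one-dimensional. They extend to every $d$ by letting $w$ depend on the first coordinate only, since that coordinate then performs one-dimensional ESS. Proofs are in Appendix B.

### 3.1 Two Gaussian modes can cost a factor $\sqrt{\log N}$

An ellipse through a distant point $x$ crosses the origin at speed about $|x|$. A narrow mode at the origin is therefore proposed about $|x|$ times less often by ESS than by IMH. A second mode with weights at most $N$ can be placed at distance of order $\sqrt{\log N}$.

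**Proposition 3.1.** *For $N$ large enough, let $M=N/2$ and*
$$\nu=\tfrac12\,\mathcal N(0,M^{-2})+\tfrac12\,\mathcal N(\sqrt{\log M},M^{-1}).$$
*Then $w\le N$, and there is a $3$-warm $\mu$ such that $\|\mu P^n-\nu\|_{\rm TV}\ge1/3$ for all $n\le cN\sqrt{\log N}$.*

### 3.2 Starting from the flow can cost exponentially more

A draw from the flow may fall where the target has almost no mass, and the slope of $w$ there may lead away from the main mode. Following this slope, ESS reaches distance about $\sqrt k$ after $k$ iterations. Its chance of finding a mode of width $1/N$ at the origin is then about $1/(N\sqrt k)$ per iteration. These chances add up to a constant only when $k$ is of order $N^2$. By then the chain is far enough out to meet a plateau with exponentially large weight and negligible target mass.

**Proposition 3.2.** *For $N$ large enough, there are smooth positive weights on $\mathbb R$ with the following properties.*

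1. *A first weight satisfies $w\le N$, and $\|\gamma P^n-\nu\|_{\rm TV}\ge1/2$ for all $n\le cN^2$.*
2. *A second weight satisfies $\nu(w>N)\le e^{-cN^2}$ and $\gamma(w^2)\le N+1$, and $\|\gamma P^n-\nu\|_{\rm TV}\ge1/2$ for all $n\le e^{cN^2}$.*

In both cases, IMH from the same start is within $2e^{-cN^2}+e^{-n/(2N)}$ of the target after $n$ steps. In the second case, even the second moment of the weights does not reveal the trap.

## 4. Matching mixing rates for ESS

We now show that no target, in any dimension, is substantially worse than these examples.

**Theorem 4.1 (Warm start).** *Under Assumption 2.1, for every $\beta$-warm $\mu$ and $n\ge1$,*
$$\|\mu P^n-\nu\|_{\rm TV}\le(1+\beta)\epsilon+\left(\frac{8\beta N\sqrt{\log(en)}}{n}\right)^{1/2}.$$

The proof, in Appendix C, compares the Dirichlet forms of ESS and IMH. The first ESS proposal is independent of $x$ only when $\cos U_1=0$. Reverse hypercontractivity shows that nearby angles are almost as effective for moving between two given sets. Because this proposal is symmetric about the origin, we can use the stronger inequality for even functions of Nakamura & Tsuji (2024). The classical inequality of Borell (1982) would give $\log N$ in place of $\sqrt{\log N}$.

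The law $\gamma$ need not be warm, so a start from the flow requires control of where the chain can go. One iteration may inspect arbitrarily many proposals, which rules out a union bound over them. The following estimate holds nonetheless.

**Theorem 4.2 (ESS concentrates at most geometrically).** *For every positive lower semicontinuous weight, every Borel set $E$ and every $k\ge0$,*
$$\gamma P^k(E)\le5^k\sqrt{\gamma(E)}.$$

The proof, in Appendix D, reverses the shrinkage procedure and counts record values of $w$.

This theorem also limits the advantage of ESS over IMH. Suppose that $\|\gamma P^n-\nu\|_{\rm TV}\le\epsilon/2$ with $0<\epsilon\le1/4$. Since $\gamma(w>N)\le1/N$, Assumption 2.1 then holds with $N=4\cdot25^n/\epsilon^2$.

**Theorem 4.3 (Start from the flow).** *Suppose that Assumption 2.1 holds. Let $\eta\in(0,1)$ and $L=N^2\log^2(8/\eta)$. There is a universal constant $C$ such that:*

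1. *if $\epsilon\le e^{-CL}$, then $\|\gamma P^n-\nu\|_{\rm TV}\le\eta$ for all $n\ge CL$;*
2. *in all cases, $\|\gamma P^n-\nu\|_{\rm TV}\le\epsilon+\eta$ for all $n\ge e^{CL}$.*

The proof is in Appendix E.

**Remark 4.4.** These bounds count iterations, and an iteration of ESS may evaluate $w$ several times. They also hold for the variant that stays at $x$ when $Y_1$ is rejected, which uses one evaluation per iteration. That kernel is reversible and satisfies (1). It is bounded by $K+\mathrm{Id}$, so $\gamma P^k\le2^k\gamma$. It is positive semidefinite because
$$\langle g,Pg\rangle_\nu\ge\int_0^\infty\langle g1_{w>t},K(g1_{w>t})\rangle_\gamma\,\mathrm dt,$$
and $K$ has eigenvalue $\mathbb E\cos^kU_1\ge0$ on Hermite polynomials of degree $k$. Appendices C and E then apply unchanged.

## 5. Related Works

**Comparison of flow-based samplers.** Our question comes from the experiments of Grenioux et al. (2023). The role of weight tails in Proposition 2.2 is well known, for IMH (Liu, 1996; Deligiannidis et al., 2024) and for importance sampling (Chatterjee & Diaconis, 2018). We claim no novelty for that proposition.

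**ESS analysis.** Natarovskii et al. (2021) prove geometric ergodicity in fixed dimension under tail conditions. Hasenpflug et al. (2023) establish the reversibility and positivity that we use. Marco & Tokdar (2026) study mixing for Gaussian targets, and Senn et al. (2026) give numerical evidence of dimension-free behavior for a multiproposal version. To our knowledge, no earlier result bounds the mixing time of ESS with shrinkage by a weight quantile alone, or identifies the worst case in those terms.

**Comparison of Markov kernels.** The *ideal* slice sampler, which draws exactly from $\gamma$ restricted to a level set, dominates IMH (Mira & Tierney, 2002). Power et al. (2024), building on Andrieu et al. (2022), compare ideal and implementable slice samplers, given a weak Poincaré inequality on each level set. Lemma C.2 uses the same decomposition over levels and supplies an estimate valid for arbitrary level sets. Bounding transitions between two sets by reverse hypercontractivity goes back to Mossel et al. (2006).

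**Cold starts.** Bandeira et al. (2022) obtain exponential hitting times for local samplers from free energy barriers in high dimension. Our trap is one-dimensional, and its depth is matched by an upper bound. Geometric compression of prior mass under exact draws from level sets underlies nested sampling (Skilling, 2006). Theorem 4.2 shows that shrinkage cannot compress faster than geometrically. Its proof starts from the path symmetry that Neal (2003) and Murray et al. (2010) used for reversibility.

## 6. Conclusion

The table gives worst-case mixing times to accuracy $1/4$ under Assumption 2.1, for $\epsilon\le1/20$ and large $N$. It is valid in each dimension.

| Start | Target mass allowed above weight $N$ | IMH | ESS |
|---|---|---|---|
| $3$-warm | any such $\epsilon$ | $O(N)$ | $\Theta(N\sqrt{\log N})$ |
| Draw from the flow | $\epsilon\le e^{-CN^2}$ | $O(N)$ | $\Theta(N^2)$ |
| Draw from the flow | $\epsilon\ge e^{-cN^2}$ | $O(N)$ | $\exp(\Theta(N^2))$ |

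From warm starts, multimodality can give flow proposals only a slowly growing advantage over latent ESS. Much larger gaps are possible when the chain starts from the flow. We have not matched the constants in the exponents or the dependence on accuracy, and we make no claim about latent Langevin or Hamiltonian samplers.

## A. A weight quantile measures the cost of flow-MCMC

**Proof of Proposition 2.2.** Run two IMH chains, from $\mu$ and from $\nu$, with common proposals and common uniform variables. Outside an event of probability at most $\epsilon+\mu(w>N)$, the larger initial weight is at most $N$.

If the chain with the larger weight accepts, both accept and the chains meet. If it rejects, the proposal had no larger weight, so the maximum of the two weights is unchanged. The meeting probability at each step is therefore at least
$$\gamma(\min(1,w/N))\ge\frac{\nu(w\le N)}{N}\ge\frac1{2N}.$$
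This gives the bound. Also, $\gamma(w>N)\le\nu(w>N)/N\le\epsilon$.

For the first converse, the law of the output is at most $m\gamma$. Hence
$$\nu(w>2m)\le\epsilon/2+m\gamma(w>2m)\le\epsilon/2+\nu(w>2m)/2,$$
so $\nu(w>4m)\le\nu(w>2m)\le\epsilon$.

For the second, suppose that $\nu(w>4m)>\epsilon$. Choose $A\subset\{w>4m\}$ with $\epsilon<\nu(A)\le1/2$, and a $2$-warm $\mu$ equal to $2\nu$ on $A$. From $x\in A$, the acceptance probability is at most $1/w(x)\le1/(4m)$. Thus $\mu Q^m(A)\ge\frac32\nu(A)>\nu(A)+\epsilon/2$, a contradiction. ∎

## B. Lower bounds in one dimension

### B.1 Distant points rarely propose the origin

**Lemma B.1.** *Let $d=1$ and $x\ne0$, and let $(Y_j)_{j\ge1}$ be the entire proposal sequence from $x$. On $\{|y|\le\min(|x|/2,1)\}$, the measure $\sum_j\mathbb P(Y_j\in\mathrm dy)$ has Lebesgue density at most $15/|x|$.*

*Proof.* A shrinkage sequence can be generated from independent uniform points of $\mathbb T$ by keeping those that fall in the current bracket. A point at $\theta\in(0,2\pi)$ is kept only if one of the two arcs joining it to $0$ contains no earlier point. So $\sum_j\mathbb P(U_j\in\mathrm d\theta)$ has density at most
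$$\frac1{2\pi}\sum_{i\ge0}\left[\Big(1-\frac\theta{2\pi}\Big)^i+\Big(\frac\theta{2\pi}\Big)^i\right]=\frac1\theta+\frac1{2\pi-\theta}\le\frac2{|\sin\theta|}.$$

Given the angle $\theta$, the proposal has density $\varphi\big((y-x\cos\theta)/\sin\theta\big)/|\sin\theta|$. With $s=|\cot\theta|$, and for $y$ in the stated range,
$$\frac{|y-x\cos\theta|}{|\sin\theta|}\ge|x|s-|y|(1+s)\ge\frac{|x|s}2-1.$$
Integrating over the four quadrants bounds the density by
$$8\int_0^\infty\varphi\big((|x|s/2-1)_+\big)\,\mathrm ds=\frac{16}{|x|}\Big(\varphi(0)+\frac12\Big)\le\frac{15}{|x|}.\qquad∎$$

### B.2 Proof of Proposition 3.1

For $\sigma<1$, the density $f$ of $\mathcal N(m,\sigma^2)$ with respect to $\gamma$ satisfies
$$\sup f=\frac1\sigma\exp\frac{m^2}{2(1-\sigma^2)},\qquad \gamma(\sqrt f)=\sqrt{\frac{2\sigma}{1+\sigma^2}}\,\exp\frac{-m^2}{4(1+\sigma^2)}.$$
For the two components of $\nu$, the suprema are $M$ and $M^{1+1/(2M-2)}\le2M$, and both values of $\gamma(\sqrt f)$ are at most $C/\sqrt M$. Hence $w\le N$ and $\gamma(\sqrt w)^2\le C/N$.

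Put $a=\sqrt{\log M}$, $A=[a/2,\infty)$ and $B=[-1,1]$. Take $N$ large enough that $a\ge4$. Gaussian tail bounds give $\nu((A\cup B)^c)\le Ce^{-M}$, and $\nu(A)\to1/2$ as $N\to\infty$.

A move from $x$ to $y$ requires that $y$ be proposed and that $w(y)>\zeta w(x)$. The proposal sequence is independent of $\zeta$. For $x\in A$ and $y\in B$, Lemma B.1 therefore gives
$$P(x,\mathrm dy)\le\frac Ca\min\Big(1,\frac{w(y)}{w(x)}\Big)\gamma(\mathrm dy).$$
Using stationarity and $\min(w(x),w(y))\le\sqrt{w(x)w(y)}$, we obtain
$$\int_AP(x,A^c)\,\nu(\mathrm dx)\le\nu((A\cup B)^c)+\frac Ca\gamma(\sqrt w)^2\le\frac C{N\sqrt{\log N}}.$$

For large $N$, the law $\mu=\nu(\cdot\mid A)$ is $3$-warm, and so is each $\mu P^k$. A union bound over the first exit from $A$ gives $\mu P^n(A^c)\le3Cn/(N\sqrt{\log N})$. Since $\nu(A^c)\to1/2$, the claim follows. ∎

### B.3 Proof of Proposition 3.2

**Design of the target.** Let $a=10^{-5}N$ and $B=[-3/N,3/N]$. For large $N$ we have $\gamma(B)>2/N$. So there is a smooth $b$ supported in $B$ with $0\le b\le N/2$ and $\gamma(b)=1$.

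Let $\psi(x)=\exp(-1/(a^2-x^2))$ for $|x|<a$, and $\psi(x)=0$ otherwise. Define
$$w=\frac{b+He^{-\lambda\psi}}{1+H\gamma(e^{-\lambda\psi})},$$
with $H=1$ for part 1 and $H=e^{a^2/4}$ for part 2. We choose $\lambda$ last.

For all large $\lambda$, we have $\gamma(e^{-\lambda\psi})\le e^{-a^2/2}$, and $b+He^{-\lambda\psi}\le N$ on $B$. It follows that
$$\nu(B^c)\le e^{-a^2/4},\qquad\nu(w>N)\le e^{-a^2/4},\qquad\gamma(w^2)\le N+H^2e^{-a^2/2}\le N+1.\tag{2}$$
If $H=1$, then $w\le N$ everywhere.

**A limiting chain.** Let $(X_k)$ be ESS with $X_0\sim\gamma$, and write $V_k,\zeta_k$ for the variables used to leave $X_k$. Define $(\xi_k)$ from the same $X_0$, the same $V_k$ and the same angles, but accept the first proposal $y$ with
$$|y|\ge\min(|\xi_k|,a).$$
Almost surely, the acceptable angles contain a one-sided neighborhood of $0$. The shrinkage sequence approaches $0$ from both sides, so each iteration terminates.

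Let $\sigma=\inf\{k:|\xi_k|\ge a\}$. Then $|\xi_k|$ is nondecreasing up to time $\sigma$, and is at least $a$ afterwards.

**The limiting chain misses the main mode.** Suppose that $\xi_k=x$ with $1/10\le|x|<a$, and put $\rho=(x^2+V_k^2)^{1/2}$. The acceptable angles form two antipodal arcs. On each arc, $|x\cos\theta+V_k\sin\theta|$ is concave, with value $|x|$ at the ends and $\rho$ at the midpoint.

Rejected angles lie outside these arcs, so a bracket either contains a given arc or misses it. Conditionally on the arc in which it falls, the accepted angle is therefore uniform. Truncating at $a+1$ preserves concavity, and hence
$$\mathbb E\big[\min(|\xi_{k+1}|,a+1)-|x|\;\big|\;\xi_k=x,\,V_k\big]\ge\tfrac12\min(\rho-|x|,1).$$
With probability at least $0.3$ we have $|V_k|\ge1$. In that case
$$\min(\rho-|x|,1)\ge\frac1{2|x|+1}\ge\frac1{12|x|}.$$
The expected increment is thus at least $1/(80|x|)$. The increments are nonnegative and sum to at most $a+1$, so
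$$\mathbb E\Big[1_{|X_0|\ge1/10}\sum_{k<\sigma}\frac1{|\xi_k|}\Big]\le80(a+1).$$

By Lemma B.1, for $N\ge60$ and $|\xi_k|\ge1/10$, some proposal from $\xi_k$ falls in $B$ with probability at most $90/(N|\xi_k|)$. Let $\Omega$ be the event that $|X_0|\ge1/10$ and that no proposal from any $\xi_k$ with $k<\sigma$ falls in $B$. For large $N$,
$$\mathbb P(\Omega)\ge0.92-\frac{7200(a+1)}N\ge0.8.$$

**Return to ESS.** Fix $n$ and set
$$\Omega_n=\Omega\cap\{\zeta_k>N/H\text{ for all }k\text{ with }\sigma\le k<n\}.$$
For $x,y\notin B$, ESS accepts $y$ exactly when $e^{-\lambda(\psi(y)-\psi(x))}>\zeta$. For fixed $x,y,\zeta$ and all large $\lambda$, this is equivalent to $|y|\ge\min(|x|,a)$. For $|x|\ge a$, $y\in B$ and $\zeta>N/H$, both chains reject.

The first $n$ iterations of $(\xi_k)$ involve finitely many comparisons. Almost surely on $\Omega_n$, we therefore have $X_n=\xi_n\notin B$ for all large $\lambda$. By Fatou's lemma,
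$$\liminf_{\lambda\to\infty}\gamma P^n(B^c)\ge\mathbb P(\Omega_n).$$

For part 1, take $n=\lfloor a^2/10\rfloor$. Since $\xi_{k+1}^2\le\xi_k^2+V_k^2$, Markov's inequality gives $\mathbb P(\sigma<n)\le n/a^2\le0.1$.

For part 2, take $n=\lfloor H/(10N)\rfloor$. The probability that $\zeta_k\le N/H$ for some $k<n$ is at most $0.1$.

In both cases $\mathbb P(\Omega_n)\ge0.7$. Choose $\lambda$ so large that (2) holds and $\gamma P^n(B^c)\ge0.6$. For large $N$, this gives $\|\gamma P^n-\nu\|_{\rm TV}\ge1/2$. The distance is nonincreasing in time, so the bound also holds at all earlier times. ∎

## C. Mixing from a warm start

For $0<\theta<\pi/2$, let $O_\theta h(x)=\mathbb E\,h(x\cos\theta+V\sin\theta)$. For $p\ne0$ write $\|h\|_p=\gamma(h^p)^{1/p}$. We use the endpoint case of Theorem 1.5 of Nakamura & Tsuji (2024), with their $e^{-s}$ equal to $\cos\theta$. A limit of this inequality is the functional Blaschke–Santaló inequality.

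**Theorem (Nakamura–Tsuji).** *Let $p=\sin^2\theta$ and $q=-\tan^2\theta$. Every even $h\ge0$ on $\mathbb R^d$ with $\gamma(h^p)<\infty$ satisfies $\|O_\theta h\|_q\ge\|h\|_p$.*

**Lemma C.1.** *Let $f,g:\mathbb R^d\to[0,1]$ be Borel, with $\gamma(f)\gamma(g)\ge u>0$. Then*
$$\int f\,Kg\,\mathrm d\gamma\ge\frac u{2\sqrt{\log(e/u)}}.$$

*Proof.* Put $\bar g(x)=(g(x)+g(-x))/2$. By the symmetries of $U_1$ and $V$,
$$Kg=\frac2\pi\int_0^{\pi/2}O_\theta\bar g\,\mathrm d\theta.$$
The exponents in the theorem satisfy $1/p+1/q=1$. The reverse Hölder inequality, the theorem, and $z^p\ge z$ on $[0,1]$ give
$$\int f\,O_\theta\bar g\,\mathrm d\gamma\ge\|f\|_p\|O_\theta\bar g\|_q\ge\|f\|_p\|\bar g\|_p\ge u^{1/\sin^2\theta}.$$
Substituting $s=\cot\theta$ and using $1/(1+s^2)\ge e^{-s^2}$, we get
$$\int f\,Kg\,\mathrm d\gamma\ge\frac{2u}\pi\int_0^\infty\frac{u^{s^2}}{1+s^2}\,\mathrm ds\ge\frac u{\sqrt{\pi\log(e/u)}}.\qquad∎$$

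For a $\nu$-reversible kernel $S$, define the Dirichlet form
$$\mathcal E_S(g)=\langle g,(\mathrm{Id}-S)g\rangle_\nu=\iint(g(x)-g(y))_+^2\,\nu(\mathrm dx)S(x,\mathrm dy).$$

**Lemma C.2.** *If $g:\mathbb R^d\to[0,1]$ is Borel and $\delta=\mathcal E_Q(g)>0$, then*
$$\mathcal E_P(g)\ge\frac\delta{7\sqrt{\log(e/\delta)}}.$$

*Proof.* For $t>0$ and $0<r<s<1$, put
$$A=\{w>t,\ g>s\},\qquad B=\{w>t,\ g<r\},\qquad u=\gamma(A)\gamma(B).$$
Equip these parameters with the measure $\mathrm d\omega=2\,\mathrm dt\,\mathrm dr\,\mathrm ds$. Then
$$\min(w(x),w(y))\,(g(x)-g(y))_+^2=\int1_A(x)1_B(y)\,\mathrm d\omega.$$
Consequently $\delta=\int u\,\mathrm d\omega$, while (1) gives $\mathcal E_P(g)\ge\int\langle1_A,K1_B\rangle_\gamma\,\mathrm d\omega$.

We have $\sqrt u\le\gamma(w>t)$ and $\int\gamma(w>t)\,\mathrm d\omega=1$. So the parameters with $u\le\delta^2/4$ contribute at most $\delta/2$ to $\int u\,\mathrm d\omega$. Applying Lemma C.1 to the others yields
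$$\mathcal E_P(g)\ge\frac\delta{4\sqrt{\log(4e/\delta^2)}}.$$
Finally, $\delta\le1$ implies $\log(4e/\delta^2)\le3\log(e/\delta)$, and $4\sqrt3<7$. ∎

For real $n\ge1$, let $\delta_n=4\sqrt{\log(en)}/n$. This is decreasing in $n$.

**Lemma C.3.** *Suppose that Assumption 2.1 holds. Fix a Borel set $A$ and put*
$$D_n=\big(|P^n1_A-\nu(A)|-\epsilon\big)_+\in[0,1].$$
*For all $M\ge N$ and $n\ge1$, we have $\int_{\{w\le M\}}D_n^2\,\mathrm d\nu\le2M\delta_n$.*

*Proof.* Let $g=P^n1_A$. The spectrum of $P$ lies in $[0,1]$, so
$$\mathcal E_P(g)\le\sup_{z\in[0,1]}z^{2n}(1-z)\le\frac1{2n}.$$
Either $\mathcal E_Q(g)\le1/n$, or Lemma C.2 gives $\mathcal E_Q(g)\le7\sqrt{\log(en)}/(2n)$. In both cases $\mathcal E_Q(g)\le\delta_n$.

Let $G=\{w\le M\}$ and let $m$ be the $\nu$-average of $g$ over $G$. On $G\times G$ we have $\min(w(x),w(y))\ge w(x)w(y)/M$. Therefore
$$\mathcal E_Q(g)\ge\frac{\nu(G)}M\int_G(g-m)^2\,\mathrm d\nu.\tag{3}$$
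Since $\nu(g)=\nu(A)$ and $0\le g\le1$, we have $|m-\nu(A)|\le\nu(G^c)\le\epsilon$. Thus $D_n\le|g-m|$. As $\nu(G)\ge1/2$, the claim follows. ∎

**Proof of Theorem 4.1.** For every Borel set $A$, Cauchy–Schwarz and Lemma C.3 give
$$|\mu P^n(A)-\nu(A)|\le\epsilon+\mu(D_n)\le\epsilon+\mu(w>N)+\Big(\int_{\{w\le N\}}D_n^2\,\mathrm d\mu\Big)^{1/2}\le(1+\beta)\epsilon+\sqrt{2\beta N\delta_n}.\qquad∎$$

## D. Shrinkage concentrates mass at most geometrically

**Lemma D.1.** *There are sub-Markov kernels $(P_r)_{r\ge0}$ such that*
$$P=\sum_{r\ge0}P_r,\qquad\gamma P_r\le\gamma,\qquad\sup_xP_r(x,\mathbb R^d)\le2^{1-r}.$$

*Proof.* Fix $x,v\in\mathbb R^d$ and put $W(\theta)=w(x\cos\theta+v\sin\theta)$. Write $|\cdot|$ for normalized length on $\mathbb T$.

An update from an angle $\alpha$ draws $t$ uniformly in $(0,W(\alpha))$ and an independent shrinkage sequence $(U_i)$ with anchor $\alpha$. It returns $\alpha'=U_J$, where $J=\min\{j:W(U_j)>t\}$. The ESS iteration from $x$ with $V=v$ is the case $\alpha=0$.

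**Labeling a move.** Define a reversed sequence by
$$U'_i=U_i\quad(i<J),\qquad U'_J=\alpha.$$
Continue it with fresh randomness as a shrinkage sequence with anchor $\alpha'$, and call its brackets $I'_i$. Since $\alpha,\alpha'\in I_J$, we have $I'_i=I_i$ for $i\le J$.

Call an index $i$ a *record* if $W(U'_i)>W(U'_l)$ for all $l<i$. Call a record *low* if also $W(U'_i)<W(\alpha')$. The index $J$ is a record, because $W(U_l)\le t<W(\alpha)$ for $l<J$.

Let $R$ be the number of low records $i\ge J$. Then $R=0$ exactly when $W(\alpha)\ge W(\alpha')$. Define $P_r(x,E)$ as the probability that the ESS iteration from $x$ ends in $E$ and has label $R=r$.

**The label has a geometric tail.** Fix $\alpha$. Given $t,J,U_1,\dots,U_{J-1}$, the point $\alpha'$ is uniform on $I_J\cap\{W>t\}$. We work under this conditioning.

For $i>J$, let $\mathcal G_i$ be generated by $U'_{J+1},\dots,U'_{i-1}$ and $I'_{J+1},\dots,I'_i$. The likelihood of these observations is $\prod_{J<l<i}|I'_l|^{-1}$ if $\alpha'\in I'_i$, and zero otherwise. Given $\mathcal G_i$, the point $\alpha'$ is therefore uniform on $I'_i\cap\{W>t\}$, and $U'_i$ is independent of it and uniform on $I'_i$.

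Put
$$\Lambda_i=I'_i\cap\Big\{W>\max_{l<i}W(U'_l)\Big\}\subset I'_i\cap\{W>t\}.$$
The event $\alpha'\in\Lambda_i$ says that all records before $i$ are low. The event $U'_i\in\Lambda_i$ says that $i$ is a record. Given $\mathcal G_i$ and both events, $\alpha'$ and $U'_i$ are independent and uniform on $\Lambda_i$. So the record $i$ is low with conditional probability at most $1/2$.

For $m\ge1$, let $A_i$ be the intersection of these two events with the $\mathcal G_i$-measurable event that $[J,i)$ contains exactly $m$ records. The events $A_i$ are disjoint and contained in $\{R\ge m\}$. If $R\ge m+1$, then some $A_i$ occurs with $i$ low. Hence
$$\mathbb P(R\ge m+1)\le\tfrac12\sum_i\mathbb P(A_i)\le\tfrac12\,\mathbb P(R\ge m).$$
It follows that $\mathbb P(R\ge r)\le2^{1-r}$. In particular $R$ is almost surely finite, so $P=\sum_rP_r$.

**Each label is dominated by the base measure.** Now let $\alpha$ be uniform on $\mathbb T$. For each $j$, the vector $(\alpha,U_1,\dots,U_j)$ has density
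$$\prod_{i\le j}\frac{1\{U_i\in I_i\}}{|I_i|}.$$
This density is invariant under exchanging $\alpha$ and $U_j$, since two points of $I_j$ define the same brackets $I_1,\dots,I_j$. Restricting to $\{J=j\}$ multiplies it by a probability over $t$, which is at most one.

Let $\mathbb S$ be the law of a uniform anchor together with its infinite shrinkage sequence. We have shown that, for every $j$,
$$\mathbb P\big((\alpha',U')\in\cdot\,,\ J=j\big)\le\mathbb S(\cdot).\tag{4}$$

On $\{R=r\}$, the index $J$ is a function $j_r$ of $(\alpha',U')$:

- if $r=0$, it is the first index $i$ with $W(U'_i)\ge W(\alpha')$;
- if $r\ge1$, it is the $r$-th low record counted backwards from the last one.

Set $j_r=\infty$ when this description does not define an index. By (4), for every Borel $F\subset\mathbb T$,
$$\mathbb P(\alpha'\in F,\ R=r)\le\sum_{j\ge1}\mathbb S(\alpha'\in F,\ j_r=j)\le|F|.$$

Finally, take $(x,v)\sim\gamma\otimes\gamma$. This law is invariant under
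$$(x,v)\mapsto(x\cos\alpha+v\sin\alpha,\ -x\sin\alpha+v\cos\alpha),$$
and the labeled update commutes with rotations of $\mathbb T$. We may therefore compute $\gamma P_r$ with an independent uniform anchor. This gives
$$\gamma P_r(E)\le\mathbb E\,\big|\{\theta:x\cos\theta+v\sin\theta\in E\}\big|=\gamma(E).\qquad∎$$

**Proof of Theorem 4.2.** By Lemma D.1, $\gamma P_{r_1}\cdots P_{r_k}(E)$ is at most $\gamma(E)$ and at most $\prod_i2^{1-r_i}$. It is therefore at most their geometric mean. Summing over labels,
$$\gamma P^k(E)\le\sqrt{\gamma(E)}\,\Big(\sum_{r\ge0}2^{(1-r)/2}\Big)^k=(2+2\sqrt2)^k\sqrt{\gamma(E)}\le5^k\sqrt{\gamma(E)}.\qquad∎$$

## E. Mixing from a draw of the flow

Let $(X_k)$ be ESS with $X_0\sim\gamma$, let $(\mathcal F_k)$ be its filtration, and put
$$k_0=\big\lceil(24N\log(8/\eta))^2\big\rceil.$$

### E.1 A hitting estimate

**Lemma E.1.** *For $0\le k<k_0$, let $h_k:\mathbb R^d\to[0,1]$ be Borel with $\gamma(h_k)\ge1/(4N)$. Suppose that a stopping time $\tau$ satisfies*
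$$\mathbb P(\tau=k+1\mid\mathcal F_k)\ge Kh_k(X_k)\quad\text{on }\{\tau>k\},\qquad0\le k<k_0.$$
*Then $\mathbb P(\tau>k_0)\le\eta/4$.*

*Proof.* Let $\kappa=1/(24N\sqrt{k_0})$ and $E_k=\{Kh_k\le\kappa\}$. If $\gamma(E_k)>0$, Lemma C.1 gives
$$\kappa\,\gamma(E_k)\ge\int_{E_k}Kh_k\,\mathrm d\gamma\ge\frac{\gamma(E_k)}{8N\sqrt{\log(4eN/\gamma(E_k))}}.$$
Thus $\gamma(E_k)\le4eNe^{-9k_0}$. By Theorem 4.2,
$$\mathbb P(X_k\in E_k\text{ for some }k<k_0)\le\frac{5^{k_0}}4\sqrt{4eN}\,e^{-9k_0/2}\le\sqrt N\,e^{-2k_0}\le\eta/8.$$
By successive conditioning, the probability that $\tau>k_0$ and $X_k\notin E_k$ for all $k<k_0$ is at most
$$(1-\kappa)^{k_0}\le e^{-\sqrt{k_0}/(24N)}\le\eta/8.\qquad∎$$

Fix a Borel set $A$ and let $D_n$ be as in Lemma C.3. For $n\ge2k_0$ and $\tau$ as in Lemma E.1, the Markov property at time $\min(\tau,k_0)$ gives
$$|\gamma P^n(A)-\nu(A)|\le\epsilon+\frac\eta4+\mathbb E\big[D_{n-\tau}(X_\tau);\ \tau\le k_0\big].\tag{5}$$

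### E.2 Proof of Theorem 4.3, part 1

**Bounded weights.** First suppose that $\epsilon=0$. The set $\{w>N\}$ is open and null, hence empty.

Let $v_m=\operatorname{Var}_\nu(P^m1_A)$. Positivity of $P$ gives $v_{m+1}\le v_m-\mathcal E_P(P^m1_A)$, and (3) gives $\mathcal E_Q(P^m1_A)\ge v_m/N$. As long as $v_m\ge\eta^2/8$, Lemma C.2 implies
$$v_{m+1}\le\Big(1-\frac1{7N\sqrt{\log(8eN/\eta^2)}}\Big)v_m.$$
Since $7N\sqrt{\log(8eN/\eta^2)}\,\log(8/\eta^2)\le k_0$, we have $v_m\le\eta^2/8$ for all $m\ge k_0$.

Take $n=2k_0$. For $k\le k_0$, let $S_k=\{D_{n-k}\le\eta/2\}$. By Chebyshev's inequality, $\nu(S_k)\ge1/2$. Let $\tau$ be the first $k\le k_0$ with $X_k\in S_k$, or $\infty$ if there is none.

By (1) and $w\le N$, we have $P(x,S_{k+1})\ge Kh_k(x)$, where
$$h_k=\frac wN\,1_{S_{k+1}},\qquad\gamma(h_k)\ge\frac1{2N}.$$
So Lemma E.1 applies, and (5) gives $\|\gamma P^{2k_0}-\nu\|_{\rm TV}\le3\eta/4$.

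**A very small tail.** For general $\epsilon$, let $\tilde\nu$ and $\tilde P$ correspond to the weight proportional to $\min(w,N)$. After normalization this weight is at most $2N$, and $\|\tilde\nu-\nu\|_{\rm TV}\le\epsilon$. The bounded case gives a time $n_0\le C_0L$, with $C_0$ universal, such that $\|\gamma\tilde P^{n_0}-\tilde\nu\|_{\rm TV}\le3\eta/4$.

The functions $w$ and $\min(w,N)$ have the same superlevel sets below $N$. Hence $P(x,\cdot)=\tilde P(x,\cdot)$ whenever $w(x)\le N$, and the two chains can be coupled until they enter $\{w>N\}$. This set has $\gamma$-measure at most $\epsilon$. By Theorem 4.2,
$$\|\gamma P^{n_0}-\nu\|_{\rm TV}\le\frac{3\eta}4+\epsilon+5^{n_0}\sqrt\epsilon.$$
If $\epsilon\le e^{-CL}$ with $C$ large enough, the right side is at most $\eta$. The distance is nonincreasing in time, which completes the proof. ∎

### E.3 Proof of Theorem 4.3, part 2

Let $\tau=\inf\{k\ge0:w(X_k)>1/2\}$ and $h_k=1_{w>1/2}$. Since $\nu(w\le1/2)\le1/2$,
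$$\gamma(h_k)\ge\frac{\nu(1/2<w\le N)}N\ge\frac{1/2-\epsilon}N\ge\frac1{4N}.$$
Before time $\tau$, a first proposal in $\{w>1/2\}$ is always accepted. So Lemma E.1 applies.

For $n\ge2k_0$, put $F_k=\{w>1/2,\ D_{n-k}>\eta/2\}$. Then (5) gives
$$|\gamma P^n(A)-\nu(A)|\le\epsilon+\frac{3\eta}4+\sum_{k=0}^{k_0}\gamma P^k(F_k).\tag{6}$$

Let $\delta=\delta_{n/2}$ and $M=\delta^{-1/2}$. If $n\ge e^{CL}$ with $C$ large enough, then $n\ge2k_0$ and $M\ge N$. On $F_k$ we have $\mathrm d\gamma\le2\,\mathrm d\nu$. Markov's inequality and Lemma C.3 give
$$\gamma(F_k)\le\gamma(w>M)+2\nu\big(w\le M,\ D_{n-k}>\eta/2\big)\le\frac1M+\frac{16M\delta}{\eta^2}\le\frac{17\sqrt\delta}{\eta^2}.$$

By Theorem 4.2, the sum in (6) is at most $2\cdot5^{k_0+1}\delta^{1/4}/\eta$. Both $k_0$ and $\log(1/\eta)$ are $O(L)$, and $\delta=O(n^{-1/2})$. For $C$ large enough and $n\ge e^{CL}$, the sum is therefore at most $\eta/4$. Taking the supremum over $A$ completes the proof. ∎
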